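# Depth Starts to Help Multiplication on the Unit Cube at Accuracy $d^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $d$ numbers in $[0,1]$ must be multiplied before a deep ReLU network becomes smaller than a shallow one. The threshold is $\varepsilon=d^{-1/2}$. One hidden layer with $\varepsilon^{-2}\ln d\cdot\mathrm{polylog}(1/\varepsilon)$ neurons approximates the product function, and in fact every monomial of any degree, uniformly within $\varepsilon$. For $\varepsilon\ge d^{-1/2}$, no choice of depth, activation or weights improves on this for the product by more than a power of $\ln(1/\varepsilon)$. For $\varepsilon=d^{-\beta}$ with $\beta>1/2$, one hidden layer still requires $\varepsilon^{-2+o(1)}$ neurons, two hidden layers need polynomially fewer, and the optimum over all depths is $d^{1+o(1)}$.

## 1 Introduction

One hidden layer is enough to approximate any continuous function on a compact set (Pinkus, 1999), so the benefit of further layers has to be measured in the size of the network. A basic test case is the product function
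$$p_d(\mathbf x)=\prod_{i=1}^d x_i .$$

Shapira (2023) showed that its complexity depends strongly on the domain. Over $[-k,k]^d$ with $k>1$, ReLU networks of bounded depth need exponentially many neurons. Over $[0,1]^d$, Blanchard and Bennouna (2021) had constructed a two-hidden-layer network of polynomial size. Shapira flattened it to one hidden layer at a cost of $(d/\varepsilon)^{O(\varepsilon^{-3})}$ neurons, and concluded that the normalized product does not separate one hidden layer from two.

That conclusion concerns a fixed accuracy $\varepsilon$ and a growing dimension. If instead $d$ is fixed and $\varepsilon\to0$, deep networks are far smaller than shallow ones (Yarotsky, 2017). We ask where the transition takes place:

> *How small must the error be, as a function of $d$, before depth reduces the number of neurons needed to multiply $d$ numbers in $[0,1]$?*

Let $N_L(d,\varepsilon)$ be the least number of neurons in a ReLU network with at most $L$ hidden layers that $\varepsilon$-approximates $p_d$ on $[0,1]^d$, and let $N_\infty=\min_L N_L$.

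**Theorem 1.**

1. *There is an absolute constant $C$ such that for $d^{-1/2}\le\varepsilon\le 1/100$,*
$$\frac{\ln d}{C\varepsilon^{2}\ln(1/\varepsilon)}\le N_\infty(d,\varepsilon)\le N_1(d,\varepsilon)\le \frac{C\ln^{C}(1/\varepsilon)\,\ln d}{\varepsilon^{2}} .$$
2. *Fix $\beta>1/2$ and let $\varepsilon=d^{-\beta}$. As $d\to\infty$,*
$$N_1=d^{2\beta+o(1)},\qquad N_2\le d^{\max\{(2\beta+4)/5,\ \beta/2\}+o(1)},\qquad N_\infty=d^{1+o(1)} .$$

The exponent in the bound for $N_2$ is smaller than $2\beta$ for every $\beta>1/2$. Thus arbitrarily many layers save only logarithmic factors above the threshold, while a single additional layer saves a power of $d$ below it.

The theorem rests on four new bounds.

- In Section 4 we prove a lower bound on the first layer that holds **at every depth** (Theorem 3). We also prove a lower bound of $\varepsilon^{-2+o(1)}$ for **one hidden layer**, valid whenever $\ln(1/\varepsilon)=o(d)$ (Theorem 4). Both allow arbitrary continuous activations and unbounded weights.
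- In Section 5 we construct a shallow network whose width is **logarithmic in $d$ and nearly quadratic in $1/\varepsilon$** (Theorem 5). We then construct a two-hidden-layer network that **beats every shallow network** past the threshold (Theorem 6).

## 2 Preliminaries

### 2.1 Feedforward Neural Networks

A network with $L$ hidden layers is a composition $T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_0$, where the $T_j$ are affine and the activation $\sigma$ acts coordinatewise. Unless stated otherwise, $\sigma(y)=y_+=\max\{y,0\}$. A network is *shallow* if $L=1$. A *ridge function* has the form $\mathbf x\mapsto g(\mathbf w\cdot\mathbf x)$ with $g$ continuous. A shallow network with $n$ neurons is a sum of $n$ ridge functions.

### 2.2 Approximation Complexity

We say that $f$ $\varepsilon$-approximates $p$ if $|f-p|\le\varepsilon$ throughout $[0,1]^d$. Complexity always means the total number of hidden neurons, rather than the number of weights. We assume $d\ge2$. It is convenient to place the origin at the corner where $p_d$ is largest, so we write
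$$\mathbf t=\mathbf 1-\mathbf x,\qquad F(\mathbf t)=\prod_i(1-t_i).$$

## 3 Related Work

**Approximation of the product function.** Lin et al. (2017) showed that $2^d$ neurons are necessary and sufficient for a shallow network with a generic smooth activation to match the Taylor expansion of $p_d$. Exponential lower bounds for bounded-depth ReLU networks on large cubes are due to Shapira (2023) and Gonon et al. (2023). On the unit cube, the two-hidden-layer network of Blanchard and Bennouna (2021) has $O(d^{3/2}\varepsilon^{-1/2}\ln\varepsilon^{-1})$ neurons. The closest result to Theorem 5 is Shapira's shallow bound quoted above, whose detailed construction is carried out on the smaller box $(e^{-C/d},1)^d$. Counting linear regions along a line gives a shallow lower bound of order $\varepsilon^{-1/2}$.

**Dimension versus accuracy.** Eldan and Shamir (2016) separated one hidden layer from two. Safran et al. (2019) pointed out that such separations can depend on how $\varepsilon$ scales with $d$. Safran et al. (2024) obtained a separation at constant accuracy for a Lipschitz target, under a bound on the weights. Theorem 1 locates the critical scaling for the product.

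**Sampling and sketching.** Sampling neurons from an integral representation is the method of Maurey and Barron (Barron, 1993). See Klusowski and Barron (2018) for uniform error, and Bach (2017) for logarithmic dependence on $d$ under $\ell_1$ constraints. Cai et al. (2018) and Karnik et al. (2022) shrink networks by random projections when the inputs lie in a set of low complexity. Here the input set is the whole cube, and the main task is to find a representation that can be sampled on all of it. Theorem 3 reduces to the linear algebra behind deterministic $\ell_\infty/\ell_1$ recovery (Nelson et al., 2012) and then applies a theorem of Alon (2009).

**Other tools.** Theorem 4 adapts the partial derivative method (Nisan and Wigderson, 1996; Lin et al., 2017) to uniform approximation, where derivatives are not controlled. Theorem 6 uses a variant of the folding behind Yarotsky's (2017) approximation of $x^2$. Appendix A uses two classical devices of Carleman: his formula for the half-disc, and quenching functions (see Aizenberg, 1993, for the latter).

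## 4 The Limits of Deep and Shallow Networks on the Unit Cube

### 4.1 Networks of Any Depth

A network is constant along the kernel of its first weight matrix. We will see that $F$ can be nearly constant in a direction only if no coordinate of that direction is dominant. Let $\rho_d(\eta)$ be the least rank of a real matrix that differs from the $d\times d$ identity by at most $\eta$ in every entry.

**Lemma 2** (Alon, 2009, Theorem 1.1). *There is an absolute constant $c>0$ such that $\rho_d(\eta)\ge \dfrac{c\ln d}{\eta^2\ln(1/\eta)}$ whenever $\dfrac1{2\sqrt d}\le\eta<\dfrac14$.*

**Theorem 3.** *Let $\mathbf A\in\mathbb R^{n\times d}$ and let $g:\mathbb R^n\to\mathbb R$ be arbitrary. If $g(\mathbf A\mathbf x)$ $\varepsilon$-approximates $p_d$, then $n\ge\rho_d(24\varepsilon)$. Consequently, for $\varepsilon\le1/100$ and an absolute constant $c>0$,*
$$n\ge \frac{c\ln d}{\varepsilon^2\ln(1/\varepsilon)}\quad\text{if }\varepsilon\ge d^{-1/2},\qquad\qquad n\ge cd\quad\text{if }\varepsilon\le d^{-1/2}.$$

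*Proof.* Let $\mathbf v\in\ker\mathbf A$ with $\|\mathbf v\|_1=1/2$, and fix $i$. Changing the sign of $\mathbf v$ if necessary, assume $v_i\ge0$. Split $\mathbf v=\mathbf v^+-\mathbf v^-$ into positive and negative parts, and put $P_\pm=\prod_{j\ne i}(1-v_j^\pm)$.

For $a\in\{0,1/2\}$, the two points $\mathbf v^\pm+a\mathbf e_i$ lie in the cube and differ by $\mathbf v$. The network takes the same value at both, so
$$\Delta(a):=F(\mathbf v^++a\mathbf e_i)-F(\mathbf v^-+a\mathbf e_i)=(1-a)(P_+-P_-)-v_iP_+$$
has absolute value at most $2\varepsilon$. Hence $v_iP_+=\Delta(0)-2\Delta(1/2)\le6\varepsilon$. Since $P_+\ge1-\|\mathbf v\|_1=1/2$, homogeneity gives
$$\|\mathbf v\|_\infty\le24\varepsilon\|\mathbf v\|_1\qquad\text{for all }\mathbf v\in\ker\mathbf A .$$

By the Hahn–Banach theorem, for each $i$ there is $\mathbf u_i$ with $\|\mathbf u_i\|_\infty\le24\varepsilon$ and $\mathbf u_i\cdot\mathbf v=v_i$ on $\ker\mathbf A$. The vectors $\mathbf e_i-\mathbf u_i$ lie in the row space of $\mathbf A$. They form a matrix of rank at most $n$ within $24\varepsilon$ of the identity.

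The first consequence is now Lemma 2. For $d\ge10^4$, the second follows from the first at $\varepsilon=d^{-1/2}$. For smaller $d$ it follows from $n\ge1$. ∎

### 4.2 Shallow Networks

The kernel argument cannot give more than $d$ neurons. To go further we use a matrix indexed by sets of coordinates. Its entries are integrals against measures that act like partial derivatives but have controlled total variation.

**Theorem 4.** *For every $\theta\in(0,1)$ there are $\varepsilon_\theta,C_\theta>0$ with the following property. If $\varepsilon\le\varepsilon_\theta$ and $d\ge C_\theta\ln(1/\varepsilon)$, then every sum of $n$ ridge functions that $\varepsilon$-approximates $p_d$ has $n\ge\varepsilon^{-2+\theta}$.*

*Proof.* Let $K\ge2$ and $r\ge1$ be integers with $D:=Kr\le d$. Set $t_i=0$ for $i>D$. We obtain a sum $f$ of $n$ ridge functions with $|f-F|\le\varepsilon$ on $[0,1]^D$.

**Two signed measures.** Put $q=1/K$, $m=1-q$ and $\lambda=2\ln K$. Let $\mu$ have density $\lambda e^{-\lambda t}$ on $[0,1/2]$, and define
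$$\nu_0=\delta_0-q\,\delta_{1/2},\qquad \nu_1=\mu-(1-m/\lambda)\,\nu_0 .$$
Their total variations are at most $1+q$ and $2$, respectively. Since $e^{-\lambda/2}=q$, every smooth $h$ satisfies
$$\int h\,d\nu_0=\int (h-h'/\lambda)\,d\mu .\tag{1}$$
The measure $\nu_0$ has mass $m$ and first moment $-q/2$. By (1), $\nu_1$ has mass $m^2/\lambda$ and first moment $m(1-q/2)/\lambda$. Therefore
$$\Big(\iint(1-t-t')\,d\nu_a(t)\,d\nu_b(t')\Big)_{a,b\in\{0,1\}}=\begin{pmatrix}m&0\\0&-m^3/\lambda^2\end{pmatrix}.\tag{2}$$

For an $r$-element set $S\subset[D]$, let $\nu_S$ be the product measure with factor $\nu_1$ in the coordinates of $S$ and factor $\nu_0$ elsewhere. Its total variation is at most $2^r(1+q)^D\le(2e)^r$. For $h\in C([0,1]^D)$, define a matrix indexed by pairs of such sets:
$$X(h)_{S,T}=\iint h(\mathbf t+\mathbf t')\,d\nu_S(\mathbf t)\,d\nu_T(\mathbf t').$$

**The product gives the identity.** By (2), $X(F)=aI$ with $|a|=m^{D+2r}\lambda^{-2r}\ge(4\lambda)^{-2r}$. Here we used $m^K\ge1/4$ and $m^2\ge1/4$. Thus every entry of $X(f)/a-I$ has absolute value at most
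$$\varepsilon(8e\lambda)^{2r}\le\eta:=\varepsilon(44\ln K)^{2r}.$$

**A ridge function gives low rank.** By (1), there is a polynomial $P_S$ of degree at most $D$ such that $\int h\,d\nu_S=\int P_S(\partial)h\,d\mu^{\otimes D}$ for smooth $h$. Let $P_{S,k}$ be its homogeneous part of degree $k$. If $h(\mathbf t)=g(\mathbf w\cdot\mathbf t)$ with $g$ smooth, then
$$X(h)_{S,T}=\sum_{k=0}^DP_{S,k}(\mathbf w)\iint g^{(k)}\big(\mathbf w\cdot(\mathbf t+\mathbf t')\big)\,d\mu^{\otimes D}(\mathbf t)\,d\nu_T(\mathbf t').$$
Each summand is a function of $S$ times a function of $T$, so $\operatorname{rank}X(h)\le D+1$. This bound passes to uniform limits and so holds for continuous $g$. Hence $\operatorname{rank}X(f)\le n(D+1)$.

**Comparison.** Since $\binom Dr\ge K^r$, we may take a principal submatrix $Y$ of $X(f)/a$ of order $N=K^r$. The matrix $I-Y$ acts as the identity on $\ker Y$, so
$$N-\operatorname{rank}Y\le\|I-Y\|_{\mathrm{Frob}}^2\le N^2\eta^2 .$$
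Put $K_1=K(44\ln K)^4$, and let $r$ be the largest integer with $K_1^r\le1/(2\varepsilon^2)$. Then $N\eta^2\le1/2$, and therefore
$$n\ge\frac{K^r}{2(Kr+1)} .$$
Choose $K$, depending only on $\theta$, with $K\ge K_1^{1-\theta/4}$. Then $K^r\ge(2K_1\varepsilon^2)^{-(1-\theta/4)}$ and $Kr\le C_\theta\ln(1/\varepsilon)$. The claim follows for small $\varepsilon$. ∎

### Discussion

Up to logarithms, Theorem 3 says that the network must read $\min\{d,\varepsilon^{-2}\}$ linear measurements of its input. Later layers cannot lower this cost, but it stops growing once the first layer reads the whole input. Theorem 4 says that a shallow network keeps paying $\varepsilon^{-2}$ after that point. To make the point $\varepsilon^{-2}=d$ a threshold, we must show that one layer attains the first bound and that two layers escape the second.

## 5 Fast Approximation Using One and Two Hidden Layers

### 5.1 One Hidden Layer

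**Theorem 5.** *There is an absolute constant $C$ such that for every $\varepsilon\in(0,1/3]$, every monomial $\prod_{i=1}^dx_i^{\alpha_i}$ is $\varepsilon$-approximated on $[0,1]^d$ by a shallow ReLU network with at most $C\varepsilon^{-2}\ln^C(1/\varepsilon)\ln d$ neurons.*

The bound does not depend on the degree. Appendix A contains the proof.

**Proof Sketch.** We construct a bounded complex random variable $z$ with $\operatorname{Re}z\le0$ and $\mathbb Ee^{zt}\approx1-t$. Independent copies give $F(\mathbf t)\approx\mathbb Ee^{\mathbf z\cdot\mathbf t}$. Since the law of $z$ is a probability measure, taking products does not increase its mass.

Next we turn $e^{\mathbf z\cdot\mathbf t}$ into an average of compactly supported ridge functions, each made of three neurons, and sample from this average. Where $\|\mathbf t\|_1$ is polylogarithmic in $1/\varepsilon$, the sampling error depends on $d$ only through $\sqrt{\ln d}$. On the rest of the cube $F$ is negligible, and we need the network to be negligible too. For this we keep the mean of the random weights away from zero, so that almost all sampled ridge functions vanish at any such point.

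### 5.2 Two Hidden Layers

**Theorem 6.** *Fix $\beta>1/2$. Then $N_2(d,d^{-\beta})\le d^{\max\{(2\beta+4)/5,\ \beta/2\}+o(1)}$.*

Appendix B contains the proof.

**Proof Sketch.** As in Blanchard and Bennouna (2021), the first layer interpolates each $\ln x_i$ and the second exponentiates the sum. With about $K$ knots per coordinate, this leaves an error of about $K^{-2}$. We take $K$ too small to reach accuracy $\varepsilon$ in this way, and then correct the error.

The same first-layer neurons also compute six folded features of each coordinate. In terms of these, the error is about $K^{-2}$ times a bounded combination of averages of ridge functions. Sampling $m$ further neurons in the second layer reduces it to about $K^{-2}m^{-1/2}$. Balancing $m$ against $dK$ gives the exponent $(2\beta+4)/5$.

### 5.3 The Threshold

For unrestricted depth we use the standard tree of multiplications.

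**Lemma 7** (Schmidt-Hieber, 2020, Lemma A.3). *For every integer $k\ge1$, there is a ReLU network of width $6d$ with $(k+5)\lceil\log_2d\rceil$ hidden layers that approximates $p_d$ on $[0,1]^d$ within $d^22^{-k}$.*

*Proof of Theorem 1.* Part 1 follows from Theorems 3 and 5. In part 2, Theorems 4 and 5 give $N_1$, Theorem 6 bounds $N_2$, and Theorem 3 and Lemma 7 give $N_\infty$. ∎

## 6 Conclusion

**Deep vs shallow.** For multiplication on the unit cube at accuracy $d^{-\beta}$, the following are equivalent: some depth saves a power of $d$ over one hidden layer; two hidden layers do; and $\beta>1/2$. Past the threshold we know the optimal exponent for one hidden layer and for unrestricted depth. For each fixed $L\ge2$ it remains open.

**The role of the dimension.** When $\ln(1/\varepsilon)=o(d)$ and $\varepsilon\to0$, Theorems 3, 4 and 5 show that the optimal shallow width is $\varepsilon^{-2+o(1)}\ln d$. We have not optimized the power of $\ln(1/\varepsilon)$ in Theorem 5, for which the proof gives $44$. We do not know whether this factor can be removed.

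## References

- L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18(19), 2017.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39(3), 1993.
- M. Blanchard and M. A. Bennouna. Shallow and deep networks are near-optimal approximators of Korobov functions. *ICLR*, 2021. See also arXiv:2012.05451.
- J.-F. Cai, D. Li, J. Sun and K. Wang. Enhanced expressive power and fast training of neural networks by random projections. arXiv:1811.09054, 2018.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- L. Gonon, R. Graeber and A. Jentzen. The necessity of depth for artificial neural networks to approximate certain classes of smooth and bounded functions without the curse of dimensionality. arXiv:2301.08284, 2023.
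- S. Karnik, R. Wang and M. Iwen. Neural network approximation of continuous functions in high dimensions with applications to inverse problems. arXiv:2208.13305, 2022.
- J. Klusowski and A. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inform. Theory*, 64(12), 2018.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- H. Lin, M. Tegmark and D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.*, 168(6), 2017.
- J. Nelson, H. Nguyễn and D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725, 2012.
- N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1996.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.
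- I. Safran, R. Eldan and O. Shamir. Depth separations in neural networks: what is actually being separated? *COLT*, 2019.
- I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248, 2024.
- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 48(4), 2020.
- I. Shapira. Expressivity of shallow and deep neural networks for polynomial approximation. arXiv:2303.03544, 2023.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

## Appendix A. Proof of Theorem 5

### A.1 Sampling

Both constructions use the following standard estimate.

**Lemma 8.** *Let $(\varphi,\mathbf w)$ be a random pair, where $\varphi:\mathbb R\to\mathbb R$ is $A$-Lipschitz, $|\varphi(0)|\le A$ and $\|\mathbf w\|_\infty\le Q$. Let $\mathcal Y$ lie in the convex hull of $k$ vectors of $\ell_1$-norm at most $S$. For $m$ independent copies of the pair,*
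$$\mathbb E\sup_{\mathbf y\in\mathcal Y}\Big|\frac1m\sum_{j=1}^m\varphi_j(\mathbf w_j\cdot\mathbf y)-\mathbb E\varphi(\mathbf w\cdot\mathbf y)\Big|\le\frac A{\sqrt m}+4AQS\sqrt{\frac{2\ln(2k)}m}.$$

*Proof.* The constants $\varphi_j(0)$ contribute at most $A/\sqrt m$. After subtracting them, symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) bound the remainder by
$$4A\,\mathbb E\sup_{\mathbf y\in\mathcal Y}\Big|\frac1m\sum_j\epsilon_j\,\mathbf w_j\cdot\mathbf y\Big|,$$
where the $\epsilon_j$ are independent signs. By convexity it suffices to take the maximum over the $k$ given vectors. The sub-Gaussian maximal inequality finishes the proof. ∎

In the rest of this appendix, $\ell$ is an integer larger than a suitable absolute constant, and
$$\delta=e^{-\ell},\qquad M=\ell^2,\qquad Q=2\ell^3,\qquad B=16\ell^6,\qquad A=300B^2 .$$

### A.2 A Random Exponent

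**Lemma 9.** *There is a complex random variable $z$, whose law is invariant under conjugation, such that $\operatorname{Re}z\le0$, $|z|\le M$, and*
$$|\mathbb Ee^{zt}-(1-t)|\le\delta t\qquad(0\le t\le1).$$

*Proof.* Let $Z$ be a standard Gaussian and $W(\omega)=\mathbb Ee^{i\omega Z/\ell}=e^{-\omega^2/(2\ell^2)}$. Define a signed measure $\mu$ on the closed left half-plane as the sum of three parts:

- (a) atoms of mass $W(\omega)/\omega^2$ at the points $i\omega$ with $\omega\in\pi(\mathbb Z+\frac12)$;
- (b) the density $\frac1\pi\Big(\frac{1-W(\omega)}{\omega^2}-\frac1{\max\{\omega^2,M^2\}}\Big)d\omega$ on the line $z=i\omega$;
- (c) the density $\frac{2\cos\vartheta}{\pi M}\,d\vartheta$ on the arc $z_\vartheta=-Me^{i\vartheta}$, $|\vartheta|\le\pi/2$.

**The transform of $\mu$.** Let $\Lambda$ be the $4$-periodic function equal to $1-|y|$ on $[-2,2]$. Its Fourier series is $\sum_{\omega\in\pi(\mathbb Z+1/2)}\omega^{-2}e^{i\omega y}$. So (a) contributes $\mathbb E\Lambda(t+Z/\ell)$ to $\int e^{zt}d\mu$.

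Let $t\ge0$. Apply Cauchy's theorem to $e^{zt}$ on the left half-disc of radius $M$, and to $e^{zt}/z^2$ on the rest of the left half-plane. This gives
$$\int_{-M}^M\frac{e^{i\omega t}}{M^2}\,d\omega=\frac1M\int_{-\pi/2}^{\pi/2}e^{z_\vartheta t}e^{i\vartheta}d\vartheta,\qquad \int_{|\omega|>M}\frac{e^{i\omega t}}{\omega^2}\,d\omega=\frac1M\int_{-\pi/2}^{\pi/2}e^{z_\vartheta t}e^{-i\vartheta}d\vartheta .$$
Adding these identities shows that (c) cancels the second term of (b). By the formula $|y|=\frac1\pi\int(1-\cos\omega y)\,\omega^{-2}d\omega$, the first term of (b) contributes $\mathbb E|t+Z/\ell|-t$. Hence
$$\int e^{zt}d\mu=1-t+\mathbb E\,r(t+Z/\ell),\qquad r(y):=\Lambda(y)-1+|y| .$$
The function $r$ is $2$-Lipschitz and vanishes on $[-2,2]$. For $0\le t\le1$, only the event $|Z|>\ell$ contributes to the last expectation. Therefore
$$\mu(\mathbb C)=1+O(e^{-\ell^2/8}),\qquad\int(e^{zt}-1)\,d\mu=-t+O(te^{-\ell^2/8}).\tag{3}$$

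**Passing to a probability measure.** The function $(1-W(\omega))/\omega^2$ decreases in $|\omega|$, and $W(M/2)\le3/4$. So the density (b) is nonnegative for $|\omega|\le M/2$. Elsewhere it is at least $-W(\omega)/(\pi\omega^2)$, with equality for $|\omega|\ge M$.

Delete the negative part of (b) and the atoms with $|\omega|>M$. The result is a positive measure $\mu'$ on the left half-disc of radius $M$, invariant under conjugation, with
$$\int(1+|z|)\,d|\mu-\mu'|=O(e^{-\ell^2/8}).$$
Since $|e^{zt}-1|\le|z|t$ on the left half-plane, (3) also holds for $\mu'$. Take $z$ with law $\mu'/\mu'(\mathbb C)$. ∎

Write $z=-\xi+i\omega$. Then $0\le\xi\le M$ and $\mathbb E\omega=0$. Letting $t\to0$ in Lemma 9 gives $\mathbb E\xi\ge1-\delta\ge3/4$. For an arbitrary dimension $D$, let $\mathbf z=-\boldsymbol\xi+i\boldsymbol\omega$ consist of $D$ independent copies of $z$.

**Corollary 10.** *For $\mathbf t\in[0,1]^D$ and $s=\|\mathbf t\|_1$,*
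$$\mathbb Ee^{-\boldsymbol\xi\cdot\mathbf t}\le e^{-s/(4M)},\qquad|\mathbb Ee^{\mathbf z\cdot\mathbf t}-F(\mathbf t)|\le3M\delta .$$

*Proof.* By convexity, $e^{-u}\le1-u/(2M)$ on $[0,M]$. So $\mathbb Ee^{-\xi t}\le e^{-t/(4M)}$ for $t\in[0,1]$, which gives the first claim. Both $|\mathbb Ee^{zt}|$ and $1-t$ are at most $e^{-t/(4M)}$. Replacing the factors one at a time therefore bounds the difference in the second claim by
$$\sum_i\delta t_i\,e^{-(s-t_i)/(4M)}\le2\delta s\,e^{-s/(4M)}\le3M\delta .\qquad∎$$

### A.3 From Exponentials to Ridge Functions

A standard Cauchy variable $\kappa$ satisfies $\mathbb Ee^{i\kappa u}=e^{-u}$ for $u\ge0$. We need a version of this identity that avoids very small and very large values of $\kappa$. Call $\kappa$ *good* if $1/\ell\le|\kappa|\le\ell$.

**Lemma 11.** *There is a measurable $H:\mathbb R\to\mathbb C$, vanishing off the good set, such that $|H|\le4$ and $|\mathbb E[H(\kappa)e^{i\kappa u}]-e^{-u}|\le\delta$ for all $u\ge0$.*

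*Proof.* The complement $E$ of the good set has Cauchy probability $p\le4/(\pi\ell)$. Let $h$ be the Poisson integral of $1_E$ in the upper half-plane, so that $h(i)=p$. Let $\tilde h$ be its harmonic conjugate with $\tilde h(i)=0$, and put
$$H_0=\exp\big(\ell(p-h-i\tilde h)\big).$$
This function is analytic, $H_0(i)=1$, and $|H_0|\le e^{4/\pi}<4$. Its boundary values have modulus at most $4\delta$ on $E$.

The Poisson formula for the bounded analytic function $H_0(\zeta)e^{i\zeta u}$ at $\zeta=i$ gives $\mathbb E[H_0(\kappa)e^{i\kappa u}]=e^{-u}$. Passing to $H=H_01_{E^c}$ changes this expectation by at most $4\delta p\le\delta$. ∎

Take $\kappa$ independent of $\mathbf z$. Put $\mathbf w=\kappa\boldsymbol\xi+\boldsymbol\omega$ if $\kappa$ is good, and $\mathbf w=0$ otherwise. Then $\|\mathbf w\|_\infty\le Q$ and $\|\mathbf w/\kappa\|_\infty\le Q$.

**Lemma 12.** *There is a random function $\varphi:\mathbb R\to\mathbb R$, computed by three ReLU neurons, such that:*

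1. *$\varphi$ is $A$-Lipschitz and $|\varphi|\le A$;*
2. *$\varphi$ vanishes outside $[-3B,3B]$, and vanishes identically unless $\kappa$ is good;*
3. *$|\mathbb E\varphi(\mathbf w\cdot\mathbf t)-F(\mathbf t)|\le4M\delta$ for all $\mathbf t\in[0,1]^D$.*

*Proof.* Let $G(\mathbf t)=\mathbb E[H(\kappa)e^{i\mathbf w\cdot\mathbf t}]$, so $|G|\le4$ on $\mathbb R^D$. Conditioning on $\mathbf z$ and applying Lemma 11 gives
$$|G(\mathbf t)-\mathbb Ee^{\mathbf z\cdot\mathbf t}|\le\delta\qquad\text{for all }\mathbf t\in[0,\infty)^D.\tag{4}$$

**A cutoff.** Let $u_a$ be the uniform density on $[-a,a]$, and set
$$\chi=1_{[-2B,2B]}*u_{B/2}*u_6^{*\ell}.$$
This is a $C^2$ function that equals $1$ on $[-B,B]$ and vanishes outside $(-3B,3B)$. Placing derivatives on the factors $u_6$ shows that $|\chi|,|\chi'|,|\chi''|\le1$.

Write $\chi(y)=\int\hat\chi(\tau)e^{i\tau y}d\tau$. By Cauchy–Schwarz and Plancherel, the transform of the convolution of the first two factors has $L^1$-norm at most $\sqrt{4B}/\sqrt B=2$. Each further factor multiplies the transform by $\sin(6\tau)/(6\tau)$. Hence
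$$\int|\hat\chi|\le2,\qquad\int_{|\tau|>1/2}|\hat\chi|\le2\cdot3^{-\ell}\le2\delta .$$

Consider
$$\tilde G(\mathbf t)=\mathbb E\big[H(\kappa)e^{i\mathbf w\cdot\mathbf t}\chi(\mathbf w\cdot\mathbf t)\big]=\int\hat\chi(\tau)\,G\big((1+\tau)\mathbf t\big)\,d\tau .$$
If $\|\mathbf t\|_1\le8M\ell$, then $|\mathbf w\cdot\mathbf t|\le B$ and $\tilde G(\mathbf t)=G(\mathbf t)$. By (4) and Corollary 10, this is within $4M\delta$ of $F(\mathbf t)$.

If $\|\mathbf t\|_1>8M\ell$, then $F(\mathbf t)\le\delta$. For $|\tau|\le1/2$, the same two results give
$$|G((1+\tau)\mathbf t)|\le\delta+\mathbb Ee^{-\boldsymbol\xi\cdot\mathbf t/2}\le2\delta,$$
so $|\tilde G(\mathbf t)|\le12\delta$. In both cases $|\tilde G(\mathbf t)-F(\mathbf t)|\le4M\delta$.

**Three neurons.** Let $\phi(y)=\operatorname{Re}(H(\kappa)e^{iy})\chi(y)$, so $|\phi''|\le16$. For $|b|\le3B$, define
$$T_b(y)=(y-b)_+-\frac{3B-b}{6B}(y+3B)_+-\frac{3B+b}{6B}(y-3B)_+ .$$
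This function is $1$-Lipschitz and vanishes outside $[-3B,3B]$. Since $\int\phi''(b)\,db=\int b\,\phi''(b)\,db=0$, we have $\phi(y)=\int\phi''(b)T_b(y)\,db$.

Draw $b$ uniformly from $[-3B,3B]$, independently of everything else, and set $\varphi=6B\phi''(b)T_b$. Properties 1 and 2 are immediate. Property 3 holds because $\mathbb E\varphi(\mathbf w\cdot\mathbf t)=\operatorname{Re}\tilde G(\mathbf t)$. ∎

### A.4 The Shallow Network

Given a nonconstant monomial, let $D=\sum_i\alpha_i$. Form $\mathbf t\in[0,1]^D$ by repeating each $1-x_i$ exactly $\alpha_i$ times, so that the monomial equals $F(\mathbf t)$. For every such $\mathbf t\ne0$, the vector $\mathbf t/\|\mathbf t\|_1$ lies in the convex hull of at most $d$ fixed probability vectors, one for each block of repeated coordinates.

With $m$ independent copies of $(\varphi,\mathbf w,\kappa)$, define
$$f(\mathbf t)=\frac1m\sum_{j=1}^m\varphi_j(\mathbf w_j\cdot\mathbf t).$$
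As a function of $\mathbf x$, this is a shallow network with $3m$ neurons. Put $s=\|\mathbf t\|_1$ and $S=12B\ell=192\ell^7$.

**The region $s\le S$.** Lemma 8 with $k=d+1$ and Lemma 12 give
$$\mathbb E\sup_{s\le S}|f-F|\le4M\delta+O\Big(AQS\sqrt{\ln d/m}\Big).$$

**The region $s>S$.** Put $\mathbf y=\mathbf t/s$ and $\mathbf v=\mathbf w/\kappa$. If $\kappa$ is good, let $\varphi^*$ equal $1$ on $(-\infty,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between. Otherwise let $\varphi^*=0$. If $\varphi(\mathbf w\cdot\mathbf t)\ne0$, then $\kappa$ is good and $|\mathbf v\cdot\mathbf y|\le3B\ell/S=1/4$. Therefore
$$|\varphi(\mathbf w\cdot\mathbf t)|\le A\,\varphi^*(\mathbf v\cdot\mathbf y).\tag{5}$$

Conditionally on a good $\kappa$, the coordinates $v_i=\xi_i+\omega_i/\kappa$ are independent, bounded by $Q$, and have mean at least $3/4$. Also $\sum_iy_i=1$ and $\sum_iy_i^2\le1/s$. Hoeffding's inequality gives
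$$\mathbb E\varphi^*(\mathbf v\cdot\mathbf y)\le e^{-s/(32Q^2)}\le\delta .$$
Now apply Lemma 8 to the pair $(\varphi^*,\mathbf v)$ and the vectors $\mathbf y$, which have $\ell_1$-norm one. Together with (5) and $F(\mathbf t)\le\delta$, this gives
$$\mathbb E\sup_{s>S}|f-F|\le(A+1)\delta+O\Big(AQ\sqrt{\ln d/m}\Big).$$

Adding the two estimates, some realization of $f$ has uniform error
$$O\Big(\ell^{12}e^{-\ell}+\ell^{22}\sqrt{\ln d/m}\Big).$$
Take $\ell=\lceil2\ln(1/\varepsilon)\rceil+\ell_0$ and $m=\lceil C_0\ell^{44}\varepsilon^{-2}\ln d\rceil$, with large absolute constants $\ell_0$ and $C_0$. The error is then at most $\varepsilon$, which proves Theorem 5. ∎

## Appendix B. Proof of Theorem 6

Fix $0<\theta<(2\beta-1)/5$ and an integer $q>\beta/\theta$. Put
$$\varepsilon=d^{-\beta},\qquad K=d^{(2\beta-1)/5},\qquad\eta=d^{-\theta},\qquad\gamma=(K\eta)^{-2},\qquad R=4\ln(1/\varepsilon).$$
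We let $d\to\infty$, and implied constants may depend on $\beta$, $\theta$ and $q$. Note that $\gamma\to0$, $\eta R\to0$ and $(\eta R)^{q+1}=o(\varepsilon)$.

### B.1 The First Layer

Let $\tau_k=(1+1/K)^k\varepsilon^2/d$, and let $J$ be the first index with $\tau_J\ge\ln(d/\varepsilon^2)$. Then $J=O(K\ln d)$. Let $h_0,\dots,h_J$ be the piecewise linear hat functions for the knots $a_k=e^{-\tau_k}$, extended as constants beyond the extreme knots.

The function $\bar x=\sum_ka_kh_k(x)$ clips $x$ to $[a_J,a_0]$. Hence $|\bar x-x|\le\varepsilon^2/d$ on $[0,1]$, and
$$\Big|\prod_i\bar x_i-p_d(\mathbf x)\Big|\le\varepsilon^2.\tag{6}$$

For $j\in\{0,1,2\}$, define
$$\psi=\sum_{k=0}^J\tau_kh_k,\qquad U_j=\sum_{\substack{0\le k<J\\k\equiv j\ (3)}}\tau_kh_k,\qquad V_j=\sum_{\substack{0\le k<J\\k\equiv j\ (3)}}\tau_kh_{k+1}.$$
Let $\mathbf v=(U_0,V_0,U_1,V_1,U_2,V_2)$. All coordinates of $\mathbf v(x)$ lie in $[0,\psi(x)]$.

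The first layer consists of the $d(J+1)$ neurons $(x_i-a_k)_+$. Each $\psi(x_i)$ and $\mathbf v(x_i)$ is an affine function of their outputs.

**Lemma 13.** *There is a fixed entire function $\Gamma$ of six variables, with $\Gamma(0)=1$ and $\nabla\Gamma(0)=0$, such that*
$$\bar x=e^{-\psi(x)}\,\Gamma\big(\mathbf v(x)/K\big)\qquad(0\le x\le1).$$
*Moreover, $\bar x\le e^{-\psi(x)/2}$.*

*Proof.* Define
$$\Phi(u,v)=\frac{ue^{v}+ve^{-u}}{u+v}-1,\qquad\Gamma(u_0,v_0,u_1,v_1,u_2,v_2)=1+\sum_{j=0}^2\Phi(u_j,v_j).$$
The numerator vanishes on $u+v=0$, so $\Phi$ is entire. Also $\Phi$ vanishes on both coordinate axes, which gives the claims about $\Gamma$ at $0$.

It suffices to consider $x\in[a_{k+1},a_k]$. There $h_k+h_{k+1}=1$ and $\tau_{k+1}-\tau_k=\tau_k/K$, so
$$xe^{\psi}=h_ke^{\tau_kh_{k+1}/K}+h_{k+1}e^{-\tau_kh_k/K}=1+\Phi\big(\tau_kh_k/K,\ \tau_kh_{k+1}/K\big).$$
For $j\equiv k\pmod3$ we have $(U_j,V_j)=(\tau_kh_k,\tau_kh_{k+1})$. For each of the other two residues, one of $U_j,V_j$ is zero. This proves the identity. Finally, $x\le e^{-\tau_k}$ and $\psi\le\tau_{k+1}\le2\tau_k$. ∎

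### B.2 The Correction Term

Let $\Psi(\mathbf x)=\sum_i\psi(x_i)$ and $I=\{0,\dots,q\}^6$. For $\pi\in\mathbb R^I$ with $\sum_{\mathbf n}\pi_{\mathbf n}=1$, define
$$g_\pi(x)=\sum_{\mathbf n\in I}\pi_{\mathbf n}\,e^{-\eta\,\mathbf n\cdot\mathbf v(x)},\qquad G_\pi(\mathbf x)=e^{-\Psi(\mathbf x)}\prod_{i=1}^dg_\pi(x_i).$$
Let $\Pi$ be the set of probability vectors on $I$ whose entries are multiples of $1/q$. Its size does not depend on $d$.

**Lemma 14.** *There are real numbers $\lambda_\pi=O(\gamma)$ such that, uniformly on $\{\Psi\le R\}$,*
$$\prod_i\bar x_i=e^{-\Psi}+\sum_{\pi\in\Pi}\lambda_\pi G_\pi+o(\varepsilon).$$

*Proof.* Choose $c\in\mathbb R^I$ to solve
$$\sum_{\mathbf n\in I}c_{\mathbf n}(-\mathbf n)^{\alpha}=(K\eta)^{-|\alpha|}\,\partial^\alpha\Gamma(0)\qquad(\alpha\in I).$$
The matrix of this system is a tensor power of a Vandermonde matrix, so it is invertible, and it does not depend on $d$. The equation for $\alpha=0$ gives $\sum c_{\mathbf n}=1$. Since $\nabla\Gamma(0)=0$, all other right-hand sides are $O(\gamma)$. Hence $c=\pi^0+O(\gamma)$, where $\pi^0\in\Pi$ is the point mass at $\mathbf n=0$.

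The functions $\sum c_{\mathbf n}e^{-\mathbf n\cdot\mathbf y}$ and $\Gamma(\mathbf y/(K\eta))$ have the same Taylor polynomial of degree $q$ at $0$. On $\{\Psi\le R\}$, and for $\pi\in\Pi\cup\{c\}$, we therefore have
$$g_c(x_i)-\Gamma(\mathbf v(x_i)/K)=O\big((\eta\psi(x_i))^{q+1}\big),\qquad g_\pi(x_i)-1=O\big(\eta\psi(x_i)\big).\tag{7}$$
All partial products of these factors are bounded by $e^{O(\eta R)}=O(1)$. Replacing factors one at a time and using Lemma 13 gives
$$\prod_i\bar x_i=G_c+O\big((\eta R)^{q+1}\big)=G_c+o(\varepsilon).$$

The vector $c$ may have negative entries, so we extrapolate to it from $\Pi$. Expand $\prod_i\big(1+(g_\pi(x_i)-1)\big)$. The terms with at most $q$ factors $g_\pi(x_i)-1$ form a polynomial of degree at most $q$ in $\pi$. By (7), the other terms sum to at most $\sum_{r>q}O(\eta R)^r=o(\varepsilon)$ in absolute value, for every $\pi\in\Pi\cup\{c\}$.

A polynomial of degree at most $q$ on the hyperplane $\sum\pi_{\mathbf n}=1$ is determined by its values on $\Pi$. The Lagrange basis is
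$$L_\pi(c)=\prod_{\mathbf n\in I}\binom{qc_{\mathbf n}}{q\pi_{\mathbf n}}\qquad(\pi\in\Pi).$$
Thus $G_c=\sum_{\pi\in\Pi}L_\pi(c)G_\pi+o(\varepsilon)$. Since $G_{\pi^0}=e^{-\Psi}$, the lemma holds with $\lambda_\pi=L_\pi(c)-L_\pi(\pi^0)=O(\gamma)$. ∎

### B.3 The Second Layer

**The main term.** Interpolate $u\mapsto(e^{-u}-e^{-R})_+$ linearly on a grid of $[0,R]$ with spacing at most $\sqrt\varepsilon$, and apply the interpolant to $\Psi$. This takes $O(R\varepsilon^{-1/2})$ neurons. The result $f_0$ vanishes on $\{\Psi\ge R\}$ and satisfies $|f_0-e^{-\Psi}|\le\varepsilon/8+e^{-R}$.

**The correction.** Fix $\pi\in\Pi$. Draw $\mathbf n_1,\dots,\mathbf n_d$ independently from $\pi$, and put
$$Y=\Psi(\mathbf x)+\eta\sum_i\mathbf n_i\cdot\mathbf v(x_i).$$
Then $Y\ge\Psi$ and $G_\pi=\mathbb Ee^{-Y}$. If $b$ is an independent standard exponential variable, then
$$\mathbb E_b\big(\min\{b,R\}-Y\big)_+=(e^{-Y}-e^{-R})_+ .$$
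So $G_\pi$ is within $e^{-R}$ of the expectation of a single random second-layer neuron, and this neuron vanishes on $\{\Psi\ge R\}$.

For large $d$, the variable $Y$ is a linear form with coefficients in $[0,1]$ in the feature vector $(\psi(x_i),\mathbf v(x_i))_{i\le d}\in[0,\infty)^{7d}$. On $\{\Psi\le R\}$, this vector has $\ell_1$-norm at most $7R$. By Lemma 8, some average $f_\pi$ of $m$ such neurons satisfies
$$|f_\pi-G_\pi|\le e^{-R}+O\Big(R^2\sqrt{\ln d/m}\Big)\qquad\text{on }\{\Psi\le R\}.$$

**The network.** Take $m=\lceil\gamma^2\varepsilon^{-2}\ln^6d\rceil$ and
$$f=f_0+\sum_{\pi\in\Pi}\lambda_\pi f_\pi .$$
On $\{\Psi\le R\}$, the estimates above, (6) and Lemma 14 give $|f-p_d|\le\varepsilon/8+o(\varepsilon)$. On $\{\Psi>R\}$ we have $f=0$, while (6) and Lemma 13 give $p_d\le e^{-R/2}+\varepsilon^2=2\varepsilon^2$. Hence $f$ $\varepsilon$-approximates $p_d$ for large $d$.

The total number of neurons is
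$$O\big(dK\ln d+m+R\varepsilon^{-1/2}\big)\le d^{\max\{(2\beta+4)/5+4\theta,\ \beta/2\}+o(1)} .$$
Since $\theta$ can be arbitrarily small, Theorem 6 follows. ∎
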